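\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\proofstep}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}

\title{Sharp Approximation Rates at Every Local Minimum\\
for Neural Networks with Affine Latent Parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $P$ weights and biases of a ReLU network be affine functions of $M\le P$ trainable latent variables. The best such networks are known to approximate $\alpha$-H\"older functions on $[0,1]^d$ with error of order $(MP)^{-\alpha/d}$, provided that the right latent vector is selected. We determine the error that can be guaranteed at \emph{every local minimizer} of the squared $L^2$ loss, which we require to be coercive. For $M\ge3$ it is again of order $(MP)^{-\alpha/d}$. For $M\le2$ it stays above a positive constant, however large the network is. The upper bound comes from a general transformation: every model can be replaced by one with $2M+1$ latent variables and $O(P+\log(1/\eps))$ weights, all of whose local minima have loss at most $\eps$ above the original optimum on a prescribed box, for all bounded targets at once. We also give a version for finite samples. Finally, for smooth models and every even $k$, the best error that can be guaranteed at all stationary points of order $k$ is $\min\{M^k,MP\}^{-\alpha/d}$, up to a logarithmic factor in $P$.
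\end{abstract}

\section{Introduction}

A network can be trained through far fewer variables than it has weights. In an \emph{affine latent parameterization}, one fixes an architecture $\Phi$ with $P$ parameter slots and an affine map $\calA$, and trains only a vector $\xi$:
\[
 \xi\in\R^M\ \longmapsto\ \calA(\xi)\in\R^P\ \longmapsto\ \Phi_{\calA(\xi)} .
\]
Zhang \cite{Zhang} proved that, for $4\le M\le P$, the optimal worst-case error on the unit ball of $\alpha$-H\"older functions has order $(MP)^{-\alpha/d}$. At $M=P$ this is the rate of Yarotsky \cite{Y18} for very deep networks.

These rates describe one carefully chosen latent vector, whose digits encode the target. They say nothing about the other points at which training might stop, and \cite{Zhang} leaves open the rates under optimization requirements. There are reasons to expect such rates to be worse. A continuous selection of $M$ parameters cannot beat $M^{-\alpha/d}$ \cite{DHM}. Moreover, a fully trainable ReLU network always has local minima at which a hidden layer is inactive and the output is constant.

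The latent model offers a new freedom, however. Choosing $\calA$ selects a slice of parameter space, and with it a loss landscape. We therefore ask:
\begin{quote}
How accurate can a model with budgets $(M,P)$ be if, for every target, it is judged by its \emph{worst} local minimizer?
\end{quote}
We prove that the answer has order
\[
 (MP)^{-\alpha/d}\quad\text{if }M\ge3,
 \qquad\qquad 1\quad\text{if }M\le2 .
\]
Thus, from three latent variables on, excluding bad local minima costs only a constant factor. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We remove the bad local minima of an arbitrary ReLU model at essentially constant-factor cost in both budgets. The new loss is the plain squared loss, and it is coercive. Hence approximation theorems for ReLU networks turn into statements about all local minimizers.
\item We deduce the sharp H\"older rate above and show that three is the exact threshold. The obstruction in dimension two holds for all continuous families with coercive loss.
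\item We show that three variables also suffice on a finite sample: every local minimizer fits all labels but one.
\item For smooth models, we determine what derivatives up to an even order $k$ can guarantee. Once $P\ge CM^{k-1}\log(2M)$, the optimal error has order $M^{-k\alpha/d}$.
\end{enumerate}

The constructions rest on one feature of affine tying: a latent variable can be reused as a weight in many layers, so a ReLU network can multiply by it exactly. For (i), we use this to mix two copies of a model so that the loss is concave in the mixing weight. For (iv), we build a smooth memory whose $k$th derivatives inspect about $M^k$ coefficients of the residual. The lower bounds come from VC dimension, a count of derivatives, and Euler's formula.

Section~\ref{sec:context} discusses earlier work and scope, and Section~\ref{sec:model} states the results. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions.

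\section{Related work, interpretation, and scope}\label{sec:context}

\subsection{Approximation with few trainable parameters}

Rates beyond $M^{-\alpha/d}$ are obtained in \cite{Y18,SYZ,Zhang} by the bit extraction technique of \cite{BMM}. We take the resource model, an upper bound, and a VC bound from \cite{Zhang}. The passage from VC dimension to an integral norm follows Siegel \cite{Siegel}.

The closest work on training such models is by Yarotsky \cite{Y24}. He builds a smooth two-parameter model whose gradient flow, started at a fixed point, learns a random finite-dimensional target with high probability. That model is an infinite hierarchical construction, and some targets are trapped. We treat all targets and all local minimizers, and we charge for network size. Christof \cite{Christof} shows that expressive conic approximation schemes have bad stationary points for suitable labels. Both papers perturb the target orthogonally to derivatives of the model, and Lemma~\ref{lem:jet} is a quantitative form of that idea.

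\subsection{Benign landscapes}

Guarantees against bad minima or valleys usually rely on overparameterization; see, for example, \cite{VBB}. Adding a special unit and a regularizer removes bad local minima without it \cite{LSLS,KK}, but moves them to infinity \cite{SK}. Our coercivity requirement excludes that effect.

Two of our ingredients have clear antecedents. The principle that a vanishing component of a homogeneous model certifies global optimality appears in \cite{BM,HV}. Here a concave term forces one of only two components to vanish. The use of a squared variable to turn first-order information into second-order information is studied systematically in \cite{LKB}. Our notion of higher-order stationarity is that of \cite{AG}.

\subsection{Scope}

The results concern landscapes in exact real arithmetic, with errors in $L^2$. Some weights are very large, and the outputs contain narrow spikes of small $L^2$ norm that act as built-in penalties. We claim no bound on training time. In particular, finding a descent direction in Theorem~\ref{thm:general} can be as hard as improving the original model. Theorem~\ref{thm:order} measures how much of the rate survives when descent must be visible in finitely many derivatives.

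\section{Problem formulation and main results}\label{sec:model}

\subsection{Notation and model}

Write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. The norm $\|\cdot\|$ is that of $L^2([0,1]^d)$, and $|\cdot|$ is the Euclidean norm. For $0<\alpha\le1$, let $\calH$ consist of the functions on $[0,1]^d$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$. The positive constants $c,C,P_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$, $\alpha$, and the order $k$ when it occurs.

A \emph{model with budgets $(M,P)$} is a fully connected ReLU architecture $\Phi$ with $d$ inputs, one output, and $P_\Phi\le P$ slots, together with an affine map $\calA:\R^m\to\R^{P_\Phi}$, where $1\le m\le M$. As in \cite{Zhang}, all weights and biases count as slots, including zeros. We write $\Phi_\xi$ for the realized function and put
\[
 L_f(\xi):=\|\Phi_\xi-f\|^2 .
\]
The model is \emph{proper} if $\|\Phi_\xi\|\to\infty$ as $|\xi|\to\infty$. Then every $L_f$ is coercive and attains its minimum. Properness makes $\calA$ injective, so it suffices to consider $M\le P$. Define
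\[
 \calE^{\rm loc}(M,P):=\inf_{\text{proper models}}\ \sup_{f\in\calH}\
 \sup\bigl\{\|\Phi_\xi-f\|:\ \xi\text{ is a local minimizer of }L_f\bigr\}.
\]
Local minimizers need not be strict.

A point $\xi$ is \emph{$k$-stationary} for a function $L$ if $L(\xi+\zeta)\ge L(\xi)-o(|\zeta|^k)$ as $\zeta\to0$. For smooth $L$, the case $k=1$ says that the gradient vanishes, and $k=2$ adds that the Hessian is positive semidefinite. Define $\calE^{(k)}(M,P)$ in the same way as $\calE^{\rm loc}$, using $k$-stationary points and proper models for which $\xi\mapsto\Phi_\xi\in L^2$ is $C^k$.

We use two results of \cite{Zhang}, namely Corollary~3.2 and Lemma~5.7 there.
\begin{enumerate}[label=(Z\arabic*)]
\item If $4\le M\le P$ and $P\ge P_0$, some model with budgets $(M,P)$ approximates every $f\in\calH$ uniformly within $C(MP)^{-\alpha/d}$.
\item For every model with budgets $(M,P)$, the family of sets $\{x:\Phi_\xi(x)>0\}$ has VC dimension at most $8MP$.
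\end{enumerate}

\subsection{Main results}

\begin{theorem}[Removal of bad local minima]\label{thm:general}
Let $\Phi$ be any model with budgets $(M,P)$, where $M\le P$. Let $R>0$ and $0<\eps\le1$. There is a proper model $\Psi$ with budgets $\bigl(2M+1,\,C(P+\log(1/\eps))\bigr)$ such that, for every measurable $f$ with $|f|\le1$, every local minimizer $\xi$ of $\|\Psi_\xi-f\|^2$ satisfies
\[
 \|\Psi_\xi-f\|^2\le\min_{|u|_\infty\le R}\|\Phi_u-f\|^2+\eps .
\]
\end{theorem}

The size of $\Psi$ does not depend on $R$ or on the magnitudes of the weights. Taking $\calA$ to be the identity covers every fully trainable network.

\begin{theorem}[Sharp rate at local minimizers]\label{thm:local}
For $P\ge P_0$ and $M\le P$,
\[
 \calE^{\rm loc}(M,P)\asymp
 \begin{cases}(MP)^{-\alpha/d},&M\ge3,\\ 1,&M\le2.\end{cases}
\]
\end{theorem}

The failure for $M\le2$ is not caused by a lack of expressivity. Lemma~\ref{lem:one} reaches the error $O(P^{-\alpha/d})$ with one suitably chosen latent variable.

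\begin{theorem}[Finite samples]\label{thm:sample}
Let $n\ge1$, let $x_0,\dots,x_n\in[0,1]^d$ be distinct, and let $0<\eps\le1/2$. There is a model with budgets $(3,Cn\log(1/\eps))$ with the following property. For all labels $y_0,\dots,y_n\in[-1,1]$, the loss $\sum_{i=0}^n(\Phi_\xi(x_i)-y_i)^2$ is coercive, and each of its local minimizers satisfies
\[
 |\Phi_\xi(x_i)-y_i|\le\eps\quad(1\le i\le n),\qquad |\Phi_\xi(x_0)-y_0|\le3 .
\]
\end{theorem}

\begin{theorem}[Rates at stationary points]\label{thm:order}
Let $P\ge P_0$ and $M\le P$. Then $\calE^{(1)}(M,P)\asymp M^{-\alpha/d}$, and for every even $k$,
\[
 c\min\{M^k,MP\}^{-\alpha/d}\le\calE^{(k)}(M,P)
 \le C\min\Bigl\{M^k,\frac{MP}{\log P}\Bigr\}^{-\alpha/d}.
\]
\end{theorem}

\section{Constructive proofs of the upper bounds}\label{sec:upper}

Section~\ref{sec:products} collects the network operations. Sections~\ref{sec:join}--\ref{sec:sample} treat local minimizers, and Sections~\ref{sec:memory} and~\ref{sec:budgets} treat stationary points. Auxiliary symbols are local to each construction.

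\subsection{Exact products through affine tying}\label{sec:products}

Call a network \emph{narrow} if it has width $O(1)$ and its slots are affine in $\xi$. Its number of slots is then proportional to its depth. We carry a signed value $s$ as $(s_+,s_-)$, and we separate modules by identity layers, so that latent-dependent matrices are never merged. One layer multiplies a carried value by a latent coordinate. By Horner's rule, $O(J)$ layers multiply it by a polynomial of degree $J$ in that coordinate.

We use the following standard narrow networks with fixed weights, where $N\ge2$.
\begin{itemize}
\item Depth $O(N)$ computes any continuous piecewise linear function on $\R$ with $N$ pieces, by adding hinges one at a time.
\item Depth $O(\log N)$ computes $\dist(s,\Z)$ on $[-N,N]$, by repeated folding.
\item Depth $O(\log N)$ computes a function $\omega$ with $s^2\le\omega(s)\le s^2+1/N$ on $[-2,2]$ \cite{Y17}.
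\item For any $\delta>0$, depth $O(\log N)$ produces in turn the binary digits of $\lfloor s\rfloor$, whenever $s\in[0,N]$ has fractional part at most $1-\delta$ \cite{BMM}. On other inputs the computed digits lie in $[0,1]$.
\end{itemize}
Suppose a network with fixed weights computes $\psi$. Multiplying all its biases by a new input $g$ gives its \emph{homogenization} $\widetilde\psi$, which satisfies
\begin{equation}\label{eq:hom}
 \widetilde\psi(gz,g)=g\,\psi(z)\qquad(g\ge0).
\end{equation}

Let $h(\xi,j)$ depend on $\xi$ and on an index $j$ from a finite subset of $\Z^2$. We say that $h$ has \emph{cost} $\ell$ if, for every $G>0$, a narrow network of depth at most $\ell$ maps $(g,j)$ to $g\,h(\xi,j)$ for $|g|\le G$, and returns $0$ for $g=0$ and any $j\in\R^2$. If $h$ does not involve $j$, we require this with $G=\infty$. A \emph{spline} will mean a continuous piecewise polynomial with $O(1)$ pieces and degree $O(1)$.

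\begin{lemma}[Calculus of costs]\label{lem:cost}
Constants, latent coordinates, and indicators $\mathbf 1\{j_i=a\}$ have cost $O(1)$. Each of the following has cost at most a constant times the total cost of its ingredients:
\begin{enumerate}[label=\textup{(\roman*)}]
\item a sum of any number of functions;
\item a product $h_1h_2$, if $h_1$ is bounded or $h_2$ does not involve $j$;
\item $\psi(h_1,\dots,h_r)$, where $r=O(1)$ and $\psi$ is a fixed narrow network, charged by its depth;
\item a spline of a function that is bounded or does not involve $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For indicators, use $g\mathbf 1\{j_i=a\}=(g_+-G|j_i-a|)_+-(g_--G|j_i-a|)_+$. For (i), accumulate the terms one after another. For (ii), feed $gh_1$ into the network for $h_2$. For (iii), \eqref{eq:hom} gives $g\psi(h)=\widetilde\psi(g_+h,g_+)-\widetilde\psi(g_-h,g_-)$. Part (iv) follows, since a spline is a linear combination of $O(1)$ powers of $s$ and of hinges $(s-s_0)_+$.
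\end{proof}

Each rule enlarges the width by at most a constant factor, and we nest the rules only $O(1)$ times.

\subsection{Joining two copies of a model}\label{sec:join}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We connect every latent vector $u$ of one copy to every latent vector $v$ of a second copy by a segment. The loss will be strictly concave in the mixing weight along each segment. A local minimizer must then be an endpoint, where it is compared with all $v$ at once.

We may assume that the latent dimension is $M$ and, after rescaling, that $R=1$. We prove the bound with $8\eps$ in place of $\eps$.

\proofstep{1}{Compute the mixture.}
Let $Z_u$ be $\Phi_u$ clipped to $[-1,1]$ by one more layer, and let $J=O(P)$ be its number of affine layers. Put $\ell(u):=\|Z_u-f\|^2\le\|\Phi_u-f\|^2$. The new latent vector is $\xi=(p,q,t)\in\R^M\times\R^M\times\R$. Consider the polytope
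\[
 \calT:=\{|p|_\infty\le1-t,\ |q|_\infty\le t\}
 =\bigl\{((1-t)u,\,tv,\,t):u,v\in[-1,1]^M,\ 0\le t\le1\bigr\}.
\]
On $\calT$, the vector $t\calA(v)$ is an affine function of $(q,t)$. Use it as the parameter vector of a copy of $Z$, but attach the biases of layer $i$ as weights to a channel carrying $t^{i-1}$. By induction, layer $i$ outputs $t^i$ times its original value. The copy therefore computes $t^JZ_v$. A second copy computes $(1-t)^JZ_u$.

Let $\theta(t)$ be the multiple of $\int_0^ts^{J-1}(1-s)^{J-1}\,ds$ with $\theta(1)=1$. It is an increasing bijection of $[0,1]$. The polynomial $\theta$ is divisible by $t^J$, and $1-\theta$ is divisible by $(1-t)^J$. Thus $O(J)$ further layers compute $\theta(1-\theta)(Z_u-Z_v)$ and
\[
 F:=(1-\theta)Z_u+\theta Z_v .
\]
Take $\omega$ with $s^2\le\omega(s)\le s^2+\eps$ on $[-2,2]$. By \eqref{eq:hom}, we can also compute, at any input in $\R^d$,
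\[
 \rho:=\theta(1-\theta)W\in[0,2],\qquad\text{where } W:=\omega(Z_u-Z_v)+2\eps\in[0,8].
\]

\proofstep{2}{Add a term whose squared norm is linear in $\rho$.}
For fixed $u,v$, the function $W$ is a ReLU network with $U=O(P+\log(1/\eps))$ units. On each line it has at most $2^U$ pieces, and hence variation at most $8\cdot2^U$. Let $N:=\lceil8\cdot2^U/\eps\rceil$, and let $\hat x$ be $x$ with $x_1$ rounded to the nearest multiple of $1/N$. Then $\overline W:=\int W(\hat x)\,dx$ is within $\eps$ of $\int W$, so
\begin{equation}\label{eq:excess}
 \eps\le\overline W-\|Z_u-Z_v\|^2\le4\eps .
\end{equation}
For a large number $H\ge3$, put $s(x):=2\dist(Nx_1,\Z)$ and
\[
 \Sigma(x):=H\min\Bigl\{1,\Bigl(1+\frac{\rho(\hat x)-H^2s(x)}{\eps}\Bigr)_+\Bigr\}.
\]
This vanishes for $s>1/2$, whichever value in $[0,2]$ is used for $\rho$. The rounding therefore needs to be correct only where $s\le1/2$. So $\Sigma$ is computed exactly by two more copies of $Z$ and $O(J+\log N)$ narrow layers.

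Fix $x_2,\dots,x_d$, and cut the range of $x_1$ into $2N$ equal intervals. On each of them $\hat x$ is constant and $s$ runs through $[0,1]$. Since $\int_0^1\Sigma^2\,ds=\rho+\eps/3$,
\begin{equation}\label{eq:mass}
 \|\Sigma\|^2=\theta(1-\theta)\overline W+\eps/3 .
\end{equation}
For measurable $g$ with $|g|\le2$, the function $I(\rho):=\int_0^1g\Sigma\,ds$ satisfies
\[
 I'(\rho)=\frac H\eps\int_{\rho/H^2}^{(\rho+\eps)/H^2}g\,ds,\qquad
 |I|\le\frac6H,\qquad|I'|\le\frac2H,\qquad\Lip(I')\le\frac4{H\eps}.
\]
Apply this to $g=Z_u-f$ and $g=Z_v-f$. It follows that $E_1(\theta):=2\langle F-f,\Sigma\rangle$ has $|E_1|$, $|E_1'|$, and $\Lip(E_1')$ at most $C/(H\eps)$, uniformly in $u,v,f$. Fix $H$ so that this is at most $\eps/2$.

\proofstep{3}{Confine all local minimizers to $\calT$.}
Let $r(\xi):=\sum_i\bigl[(|p_i|-1+t)_++(|q_i|-t)_+\bigr]$. This function is convex, piecewise linear, and coercive, and its zero set is $\calT$. It has only finitely many distinct subdifferentials. Hence there is $c_1>0$ such that, at every $\xi\notin\calT$, it decreases at a rate $\tau\ge c_1$ in some unit direction.

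Put $G_\xi:=(1-r)_+(F+\Sigma)$, where outside $\calT$ the symbol $F+\Sigma$ means whatever the network above returns. Since $\{r\le1\}$ is compact, $\xi\mapsto G_\xi$ is bounded and Lipschitz in the uniform norm, with some constant $C_1$. Let $\psi$ be a hat function of $x_1$, supported in $\{s>1/2\}$, with $\|\psi\|=1$. Take it so narrow that $(C_1+1)\|\psi\|_{L^1}\le\eps/8$. Define the proper model
\[
 \Psi_\xi:=G_\xi+h\psi,\qquad h:=\sqrt\eps+\Lambda r(\xi).
\]
Its loss is $\|G_\xi-f\|^2+2h\langle G_\xi-f,\psi\rangle+h^2$. In the direction above, the last term decreases at rate $2h\Lambda\tau$. The other two terms grow at a rate of at most $2C_1(C_1+1)+h\Lambda\tau/4+h/4$. Since $h\ge\sqrt\eps$, a large $\Lambda$ excludes local minimizers outside $\calT$.

Four parallel copies of $Z$ with $O(1)$ extra channels have $O(P)$ slots. The rest of $\Psi$ is narrow, of depth $O(J+\log N+M)$ by Lemma~\ref{lem:cost}. This gives the stated budgets.

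\proofstep{4}{Use concavity.}
On $\calT$, expanding the square and using \eqref{eq:mass} and $\Sigma\psi=0$ gives
\[
 \|\Psi_\xi-f\|^2=(1-\theta)\ell(u)+\theta\ell(v)
 +\theta(1-\theta)\bigl(\overline W-\|Z_u-Z_v\|^2\bigr)+\tfrac43\eps+E(\theta).
\]
Here $E:=E_1+2\sqrt\eps\langle F-f,\psi\rangle$, so $|E|$, $|E'|$, and $\Lip(E')$ are at most $\eps$. By \eqref{eq:excess}, the loss is strictly concave in $\theta$ for fixed $u,v$. Every local minimizer therefore has $t\in\{0,1\}$. The two cases are symmetric, so let it be $(u,0,0)$.

This point is an endpoint of the segment for \emph{every} $v\in[-1,1]^M$. The derivative in $\theta$ must be nonnegative there, so $\ell(v)-\ell(u)+4\eps+\eps\ge0$. The loss is thus at most $\ell(u)+\frac73\eps\le\min_v\ell(v)+8\eps$.
\end{proof}

\subsection{The H\"older rate at local minimizers}

To reach $M=3$, we need a starting model with one latent variable. It uses the increment coding of \cite{Y18}.

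\begin{lemma}[One latent variable]\label{lem:one}
For $P\ge P_0$, some model with budgets $(1,P)$ approximates every $f\in\calH$ within $CP^{-\alpha/d}$ in $L^2$.
\end{lemma}

\begin{proof}
Divide the cube into $K=R^d$ equal cells, listed so that consecutive cells share a face. Let $c_j$ be their centers and $z_j:=\lfloor R^\alpha f(c_j)\rfloor$. Then $|z_1|\le K$ and $|z_{j+1}-z_j|\le1$. Hence $z_j=\sum_{i<K+j}s_i$ for some $s_1,\dots,s_{2K}\in\{-1,0,1\}$. Let $\xi$ be the integer with base-four digits $s_i+1$, and enter it as a bias.

Digit extraction and a lookup with $O(K)$ pieces give the cell index $j(x)$ outside a set of arbitrarily small measure. Another $O(K)$ layers read the $s_i$ and add those with $i<K+j(x)$. Multiply the sum by $R^{-\alpha}$ and clip it to $[-1,1]$. The error is $O(R^{-\alpha})$, and there are $O(K)$ slots.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:local}]
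Let $P'=\lfloor cP\rfloor$ with $c$ small. For $3\le M\le8$, take the model of Lemma~\ref{lem:one} with $P'$ slots. For $M\ge9$, take the model of (Z1) with budgets $(\min\{\lfloor(M-1)/2\rfloor,P'\},P')$. In both cases the error is $O((MP)^{-\alpha/d})$. Since $\calH$ is compact, finitely many latent vectors achieve twice this bound. Apply Theorem~\ref{thm:general} with a box containing them and with $\eps=P^{-4}\le(MP)^{-2\alpha/d}$.

For $M\le2$, use the constant model $\Phi_\xi\equiv\xi\in\R$. Its only stationary point is the mean of $f$, where the error is at most $1$.
\end{proof}

\subsection{Finite samples}\label{sec:sample}

A finite sample cannot detect the width of a spike. We therefore use the height of one output as a penalty. The next lemma says how concave such a penalty must be to exclude a minimum.

\begin{lemma}[Concavity test]\label{lem:test}
Let $L=\frac12|F-y|^2+\frac12(e+\rho)^2$, where $F$ is an affine vector-valued function of one variable and $\rho$ is $C^2$. At a point where $L'=0$, $L''\ge0$, $|F-y|\le R_0$, and $e+\rho\ge e_0>0$,
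\[
 \rho''\ge-e_0^{-1}(1+R_0^2/e_0^2)\,|F'|^2 .
\]
\end{lemma}

\begin{proof}
The equation $L'=0$ gives $|\rho'|\le R_0|F'|/e_0$. Substitute this into $0\le L''=|F'|^2+\rho'^2+(e+\rho)\rho''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $h$ be the largest power of two with $6h\le\eps$, and put $N:=(2/h)^n$. Digit extraction gives a continuous piecewise linear map $Z:\R\to[-1,1]^n$ that sends $\{0,\dots,N-1\}$ onto the grid $(h\Z\cap[-1,1))^n$. Consider the tetrahedron of points $(p,q,t)=((1-t)u,tv,t)$ with $u,v\in[0,N-1]$ and $0\le t\le1$. On it, define
\begin{align*}
 F&:=(1-t)Z(u)+tZ(v),\qquad W:=2h^2+\Lambda_1\bigl(|Z(u)-Z(v)|_1-h\bigr)_+,\\
 \rho&:=t(1-t)W+\Lambda_2\bigl[(1-t)\dist(u,\Z)+t\dist(v,\Z)\bigr].
\end{align*}
For general $\xi\in\R^3$, let $\pi(\xi)$ be obtained by clipping first $t$, and then $p$ and $q$, to their allowed intervals. Evaluate $F$ and $\rho$ at $\pi(\xi)$, and add $|\xi-\pi(\xi)|_1$ to $\rho$.

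By \eqref{eq:hom}, $tZ(v)=\widetilde Z(q,t)$ and $t(1-t)W=\widetilde W(tp,(1-t)q,t(1-t))$, and the other terms are similar. Thus $\rho$ has cost $O(\log N)$, and $F_1,\dots,F_n$ are produced in turn within the same depth. A generic linear projection followed by a lookup maps $x_i$ to $i$. So a narrow network of depth $O(n\log(1/\eps))$ outputs $F_i$ at $x_i$ for $i\ge1$, and $2+\rho$ at $x_0$. Its loss is coercive and equals $2L$, with $L$ as in Lemma~\ref{lem:test} and $e=2-y_0\in[1,3]$.

Let $\xi$ be a local minimizer. The map $\pi$ is constant on the segment from $\xi$ to $\pi(\xi)$, so $\xi=\pi(\xi)$. Suppose $t<1$ and $u\notin\Z$. Moving $u$ toward a nearest integer lowers the second term of $\rho$ at rate $\Lambda_2(1-t)$. It changes $F$ and the first term at rates bounded by $1-t$ times a constant independent of $\Lambda_2$. If $\Lambda_2$ is chosen large after $\Lambda_1$, this is impossible. Hence $u\in\Z$ if $t<1$, and likewise $v\in\Z$ if $t>0$.

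Suppose $0<t<1$, and vary $t$ with $u,v$ fixed. If $|Z(u)-Z(v)|_1\le h$, then $L''\le h^2+4h^4-4h^2<0$. Otherwise $\rho''\le-2\Lambda_1h$, which contradicts Lemma~\ref{lem:test} for large $\Lambda_1$. By symmetry we may thus assume $t=0$. Then $\rho=0$, and the error at $x_0$ is $e\le3$.

If $|F_i-y_i|>h$, choose $v\in\Z$ so that $Z(v)$ is $Z(u)$ with its $i$th entry moved by $h$ toward $y_i$. Then $0\le L'(0)=-h|F_i-y_i|+2eh^2$. Hence $|F_i-y_i|\le6h\le\eps$.
\end{proof}

\subsection{A smooth memory with a sensor of order $k$}\label{sec:memory}

The core of Theorem~\ref{thm:order} is the following finite-dimensional statement. It fits up to $n^k$ numbers with $O(n)$ variables.

\begin{proposition}[Smooth memory]\label{prop:memory}
Let $k$ be even, $1\le D\le n^{k-1}$, $K=nD$, $m=(k+3)n+2$, and $0<\eps\le1/2$. There are $C^k$ maps $F:\R^m\to\R^{n\times D}$ and $\rho,\beta:\R^m\to\R$ with the following properties. The function $\beta$ is coercive, and $F_{ab}(\xi)$, $\rho$, and $\beta$ have cost $O(n+D\log(K/\eps))$. For all $y\in[-\frac32,\frac32]^{n\times D}$ and $e,e'\in[\eps,2\eps]$, every $k$-stationary point of
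\[
 L:=\tfrac12|F-y|^2+\tfrac12(e+\rho)^2+\tfrac12(e'+\beta)^2
\]
satisfies $\rho=\beta=0$ and $|F-y|_\infty\le\eps$.
\end{proposition}

\begin{proof}
Two registers $p,q\in\R^n$ each store a table, with one row per coordinate. A sensor $w$ perturbs the table of $p$, and at $w=0$ its $k$th derivatives see every entry of the residual. If some entry is large, the loss can decrease along the following cycle. The sensor moves to a vertex of its cube while $q$ records the updated table. A switch $t$ then passes the output to $q$. Next the sensor resets and $p$ copies $q$, after which the switch returns. We show that no point other than the start of this cycle is $2$-stationary.

\proofstep{1}{Define the two readouts.}
Put $N:=(k+1)n$ and $\Gamma:=17K/\eps^3$. For an integer $B$, set
\[
 \eta:=8/B,\qquad\kappa:=\eta^{3/2},\qquad\gamma:=\eta^2B^{-D}/128 .
\]
Choose $B$ with $\log B=O(\log(K/\eps))$ so large that
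\begin{equation}\label{eq:scales}
 144\,\Gamma KN^k\eta^2<\kappa,\qquad 48K\eta^2<\eps\kappa,\qquad 6(k+1)k^{k/2}\sqrt\eta\le1 .
\end{equation}

Let $\sigma$ be an odd $C^k$ spline with $\sigma(s)=s$ on $[0,1-\gamma]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(-1,1)$. For example, take $(1-\chi)s+\chi$ on $[1-\gamma,1]$, where $\chi$ is an increasing polynomial step. Put $\fold(s):=\sigma(2\sigma(s)-s)$. Let $T_0$ be the $8$-periodic function equal to $2-|s|$ on $[-4,4]$. Let $T\in C^{k+1}$ be its convolution with an even B-spline density of degree $k$ supported in $[-\eta^2/4,\eta^2/4]$. Then $|T-T_0|\le\eta^2/4$ and $|T'|\le1$, and $T'=T_0'=\pm1$ at distance at least $\eta^2/4$ from $4\Z$.

The latent vector is $\xi=(p,q,\phi,z,t)\in\R^n\times\R^n\times\R^N\times\R\times\R$. Split the sensor $w:=\sigma(\phi)\in[-1,1]^N$ into blocks $u,u',v^1,\dots,v^{k-1}$ of length $n$. Assign distinct tuples $(b_1,\dots,b_{k-1})\in\{1,\dots,n\}^{k-1}$ to the columns $b=1,\dots,D$, and put
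\begin{gather*}
 V_b:=\prod_{i=1}^{k-1}v^i_{b_i},\qquad \Delta:=\sum_{b=1}^DV_bB^{-b-1},\qquad
 x_{ab}:=8B^b\sigma(p_a),\qquad s_{ab}:=T'(x_{ab}),\\
 S_{ab}:=\bigl(s_{ab}u_a+\tfrac12(1-s_{ab}^2)u_a'\bigr)V_b,\\
 F^0_{ab}:=T(x_{ab})+\eta S_{ab},\qquad F^1_{ab}:=T\bigl(8B^b\sigma(q_a)\bigr).
\end{gather*}
We have $|S_{ab}|\le1$. As a function of $w$, the matrix $S$ is homogeneous of degree $k$ and affine in each coordinate. The block $u'$ keeps the sensor active where $T'$ vanishes. Finally, define
\begin{align*}
 A_0&:=(z-\Delta)^2+\sum_{a=1}^n\bigl(q_a-\fold(\sigma(p_a)+u_a\sigma(z))\bigr)^2,\\
 A_1&:=|p-\sigma(q)|^2+|\phi|^2 .
\end{align*}

\proofstep{2}{Compare the readouts where the switch operates.}
If $A_1=0$, then $S=0$ and $|\sigma(p)-\sigma(q)|_\infty\le\gamma$. Therefore
\begin{equation}\label{eq:gate1}
 |F^1-F^0|_\infty\le\eta^2 .
\end{equation}
If $A_0=0$ and $w\in\{\pm1\}^N$, we claim that
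\begin{equation}\label{eq:gate0}
 |F^1-F^0|_\infty\le3\eta,\qquad\langle F^0-y,F^1-F^0\rangle\le6K\eta^2 .
\end{equation}
Here $\sigma(z)=\Delta$. So $\sigma(q_a)$ is within $4\gamma$ of $\sigma(p_a)+u_a\Delta$, or of the reflection of this number in $1$ or $-1$. These reflections preserve the function $s\mapsto T_0(8B^bs)$. Write $x=x_{ab}$ and $\varsigma=u_aV_b=\pm1$. Modulo $8$, the number $8B^bu_a\Delta$ equals $\eta\varsigma$ up to an error of $16/B^2=\eta^2/4$. Adding four errors of size at most $\eta^2/4$ gives
\[
 |F^1_{ab}-F^0_{ab}-\delta|\le\eta^2,\qquad\text{where }
 \delta:=T_0(x+\eta\varsigma)-T_0(x)-\eta S_{ab}.
\]
Since $|\delta|\le2\eta$, the first inequality of \eqref{eq:gate0} follows.

For the second, note that $|F^0_{ab}-y_{ab}|\le4$. If $\dist(x,4\Z)\ge\eta$, then $\delta=0$. Suppose instead that $x$ is within $\eta$ of a maximum of $T_0$. Then $F^0_{ab}\ge2-3\eta>y_{ab}$. If the distance is at least $\eta^2/4$, then $S_{ab}=T_0'(x)\varsigma$, and concavity gives $\delta\le0$. If it is smaller, then $T_0(x+\eta\varsigma)-T_0(x)\le-\eta+\eta^2/2$, so $\delta\le\eta^2/2$. Minima are symmetric. Hence each entry contributes at most $6\eta^2$.

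\proofstep{3}{Define the output and the penalty.}
Let $Q:=[-2,2]^m$ and $\lambda:=\kappa/(144m)$, so that $\lambda A_0,\lambda A_1\le\kappa/16$ on $Q$. Let
\[
 g(s):=1-(1-s)_+^{k+1}-\frac{s^2}{2N^k}.
\]
Then $g''\le-N^{-k}$, $g(0)=0$, $g'(0)=k+1$, and $g(N^{k/2})=1/2$. In particular, $g(|w|^k)\ge0$. Put
\begin{gather*}
 \rho^0:=\kappa g(|w|^k)+\lambda A_0,\qquad\rho^1:=\kappa/4+\lambda A_1,\\
 W:=\kappa/16+\Lambda_1A_1\bigl(A_0+N-|w|^2\bigr).
\end{gather*}
Where the coefficient of $\Lambda_1$ vanishes, \eqref{eq:scales}--\eqref{eq:gate0} give $\Gamma|F^1-F^0|^2<\kappa/16$. By compactness, we can fix $\Lambda_1$ so that
\begin{equation}\label{eq:wall}
 W>\Gamma|F^1-F^0|^2\quad\text{on }Q.
\end{equation}
With $\theta:=t^2/4$, define
\begin{align*}
 F&:=(1-\theta)F^0+\theta F^1,\\
 \rho&:=(1-\theta)\rho^0+\theta\rho^1+\theta(1-\theta)W+\sum_{i<m}(|\xi_i|-1)_+^{k+1},
\end{align*}
where the sum omits only $\xi_m=t$. These maps are $C^k$, since $k$ is even. On $Q$ we have $\rho\ge0$ and $|F-y|\le4\sqrt K$. So the constant in Lemma~\ref{lem:test} is at most $\Gamma$.

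\proofstep{4}{Confine the stationary points.}
Let $L_0$ be the sum of the first two terms of $L$, and let $\xi\in Q$. Suppose $|\xi_i|>1$ for some $i<m$. Locally, $F$ and $w$ do not depend on $\xi_i$, while $A_0$ and $A_1$ are nondecreasing in $|\xi_i|$. By the last term of $\rho$, decreasing $|\xi_i|$ lowers $L_0$ to first order.

Suppose next that $|\xi_i|\le1$ for all $i<m$ and that $|t|=2$. Then $F=F^1$ does not depend on $(p,\phi)$. If $A_1>0$, a change of $(p,\phi)$ lowers $\rho$, and hence $L_0$, to first order. If $A_1=0$, then $\partial_\theta\rho=\rho^1-\rho^0-W\ge\kappa/8$. By \eqref{eq:gate1} and \eqref{eq:scales}, $\partial_\theta L_0\ge\eps\kappa/8-4K\eta^2>0$, so decreasing $|t|$ lowers $L_0$.

Every point of $\partial Q$ thus has a strict descent direction for $L_0$ that moves no coordinate of modulus at least $2$ outward. By continuity and compactness, this persists on a shell $2\le|\xi|_\infty\le2+\delta_0$, uniformly in $(y,e)$. Since $L_0$ is piecewise polynomial of degree $O(1)$, there is an integer $\nu>k$ with $\nu=O(1)$ such that $|\nabla L_0|/(1+|\xi|)^{\nu-1}$ is uniformly bounded. Define
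\[
 \beta:=\Lambda_2\sum_{i\le m}(|\xi_i|-2)_+^\nu .
\]
On the shell, $\beta$ does not increase along the descent directions. Beyond it, differentiate $L$ in a coordinate of largest modulus. The third term contributes at least $\eps\Lambda_2(|\xi|_\infty-2)^{\nu-1}$ in modulus, which exceeds $|\nabla L_0|$ for large $\Lambda_2$. So every stationary point of $L$ has $|t|<2$ and $|\xi_i|\le1$ for $i<m$. Near such a point, $\beta=0$.

\proofstep{5}{Show that a $2$-stationary point has $t=0$, $A_0=0$, and $w=0$.}
If $t\ne0$, vary $\theta$. Then $F'=F^1-F^0$ and $\rho''=-2W$, so \eqref{eq:wall} contradicts Lemma~\ref{lem:test}. Hence $t=0$, and $F=F^0$ does not depend on $(q,z)$. Stationarity in $q$, and then in $z$, gives $A_0=0$.

When we now vary coordinates of $w$ inside $(-1,1)$, we let $z$ and $q$ follow so that $A_0$ stays zero. This gives $C^k$ curves of latent vectors in $[-1,1]^m$, along which $\rho=\kappa g(|w|^k)$.

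If $0<|w|<1$, move $w$ radially, with $|w|^k$ as the parameter. Then $\rho''=\kappa g''\le-\kappa N^{-k}$. If $|w|\ge1$ and some $|w_i|<1$, move $w_i$ alone. Then
\[
 \rho''=-\frac{\kappa}{2N^k}\,\partial_i^2|w|^{2k}\le-\kappa N^{-k}.
\]
In both cases $F$ is affine in the parameter, with $|F'|^2\le K\eta^2$. By \eqref{eq:scales}, this contradicts Lemma~\ref{lem:test}.

If $w\in\{\pm1\}^N$, then $\rho^0=\kappa/2$ and $\partial_\theta\rho=\rho^1-\rho^0+W\le-\kappa/8$. By \eqref{eq:gate0} and \eqref{eq:scales},
\[
 2\,\partial_t^2L=\partial_\theta L\le6K\eta^2-\eps\kappa/8<0,
\]
which is again impossible. Hence $w=0$, and therefore $\rho=0$.

\proofstep{6}{Read the residual at order $k$.}
Let $\xi$ be $k$-stationary. It is then $2$-stationary, so Step~5 applies. Fix $(a,b)$. At least one of $|s_{ab}|$ and $(1-s_{ab}^2)/2$ exceeds $1/3$. Define $w^0$ by setting the corresponding variable $u_a$ or $u'_a$ to $\pm1$, the $k-1$ factors of $V_b$ to $1$, and all other entries to $0$. Then $S(w^0)$ is supported on the entry $(a,b)$. Choose its sign opposite to that of $F_{ab}-y_{ab}$.

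Follow the curve $w=sw^0$ with $A_0=0$. As $s\to0$, the change of $L$ divided by $s^k$ tends to a limit that is at most
\[
 -\tfrac13\eta|F_{ab}-y_{ab}|+e\kappa(k+1)k^{k/2}.
\]
The curve has bounded speed, so $k$-stationarity makes this limit nonnegative. Thus $|F_{ab}-y_{ab}|\le6(k+1)k^{k/2}\sqrt\eta\,\eps\le\eps$.

\proofstep{7}{Count the cost.}
We apply Lemma~\ref{lem:cost} with $j=(a,b)$. Writing $\sigma(p_a)=\sum_i\mathbf 1\{a=i\}\sigma(p_i)$ shows that this bounded function has cost $O(n)$. The same holds for $\sigma(q_a)$, $u_a$, and $u_a'$. Likewise, $B^b$ and $V_b$ have cost $O(D)$. By symmetry,
\[
 T(x)=T\bigl(2-T_0(x)\bigr),\qquad T'(x)=T'\bigl(4-T_0(x-2)\bigr).
\]
On $[0,6]$, both $T$ and $T'$ are splines, and $T_0$ needs depth $O(D\log B)$ on the relevant range. Hence $F$ has cost $O(n+D\log B)$. In $\rho$ and $\beta$, the term $(z-\Delta)^2$ has cost $O(D)$, and each remaining sum has $O(n)$ terms of cost $O(1)$.
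\end{proof}

\subsection{Matching the prescribed budgets}\label{sec:budgets}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:order}]
Let $c$ be a small constant. If $cM<1$, the constant model suffices. Otherwise, let $n$ be the largest $d$th power not exceeding $cM$. Let $D$ be the largest $d$th power not exceeding $\min\{n^{k-1},cP/\log P\}$. Write $K=nD=R^d$ and $\eps=1/(2K)$.

Divide the cube into $K$ equal cells, indexed lexicographically by the pairs $(a,b)$. For a small $\delta>0$, let
\[
 \varphi(x):=\min\Bigl\{1,\ \min_i\bigl(\dist(Rx_i,\Z)/\delta-1\bigr)_+\Bigr\},
\]
and let $\varphi_{ab}$ be its restriction to cell $(a,b)$. These functions have a common norm $\mu\le K^{-1/2}$. If $\delta$ is small, then every $f\in\calH$ lies within $CR^{-\alpha}$ of their span, and $y_{ab}:=\langle f,\varphi_{ab}\rangle/\mu^2$ lies in $[-\frac32,\frac32]$.

Let $\psi,\psi'$ be hat functions of $x_1$ with disjoint supports in $0\le x_1\le\delta/R$, with $L^2$ norm $\mu$ and $L^1$ norm at most $\mu^2\eps/2$. For even $k$, take $F,\rho,\beta$ from Proposition~\ref{prop:memory} and set
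\[
 \Phi_\xi:=\sum_{a,b}F_{ab}(\xi)\varphi_{ab}
 +\bigl(\tfrac32\eps+\rho(\xi)\bigr)\psi+\bigl(\tfrac32\eps+\beta(\xi)\bigr)\psi' .
\]
This family is proper and $C^k$. Depth $O(\log(2K))$ computes $\varphi(x)$, and also the cell index wherever $\varphi(x)>0$. Feed $g=\varphi(x)$, $\psi(x)$, and $\psi'(x)$ into the networks for $F$, $\rho$, and $\beta$, respectively. This realizes $\Phi_\xi$ exactly with $O(n+D\log P)$ slots. For small $c$, both budgets are met.

By orthogonality, $L_f$ equals $2\mu^2L$ plus a constant of size $O(R^{-2\alpha})$. Here $e=\frac32\eps-\langle f,\psi\rangle/\mu^2\in[\eps,2\eps]$, and similarly for $e'$. At a $k$-stationary point, $2\mu^2L\le9\eps^2$. The error is therefore $O(K^{-\alpha/d})$, and $K\asymp\min\{M^k,MP/\log P\}$.

For $k=1$ we have $D=1$. Use the linear model $\sum_a\xi_a\varphi_{a1}$, whose only stationary point is the orthogonal projection of $f$.
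\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

All three obstructions use the same bumps. Divide the cube into $K=R^d$ equal cells $Q_i$, and put $\phi_i(x):=\frac12\dist(x,\R^d\setminus Q_i)^\alpha$. For $s\in[-1,1]^K$, the function $f_s:=\sum_is_i\phi_i$ belongs to $\calH$. Within one cell this is clear. For $x,y$ in different cells, both $|f_s(x)|$ and $|f_s(y)|$ are at most $\frac12|x-y|^\alpha$. Moreover, $\phi_i\ge R^{-\alpha}/8$ on the concentric cube of half the side length.

\subsection{The capacity obstruction}

\begin{lemma}\label{lem:capacity}
Every model with budgets $(M,P)$ satisfies $\sup_{f\in\calH}\inf_\xi\|\Phi_\xi-f\|\ge c(MP)^{-\alpha/d}$.
\end{lemma}

\begin{proof}
Take the least $R$ with $K\ge80MP$. Suppose that each $f_s$ with $s\in\{\pm1\}^K$ is within $c_0R^{-\alpha}$ of a function $g_s$ of the model. Shift all cell centers by one uniformly random vector in $[-\frac1{4R},\frac1{4R}]^d$. Record the signs of $g_s$ at the shifted centers, counting zero as negative. By Chebyshev's inequality, the expected fraction of signs that disagree with $s$ is at most $2^d\cdot64c_0^2$. This is at most $1/20$ for small $c_0$.

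Fix a shift for which this bound holds on average over $s$. At least half of the vectors $s$ are then within Hamming distance $K/10$ of a realized sign pattern. By (Z2) and the Sauer--Shelah lemma, there are at most $\sum_{i\le K/10}\binom Ki\le2^{0.47K}$ patterns. The same sum bounds the size of each Hamming ball. Hence $2^{K-1}\le2^{0.94K}$, which is false for $K\ge80$.
\end{proof}

\subsection{The derivative obstruction}

\begin{lemma}\label{lem:jet}
Let $m\le M$, and let $F:\R^m\to L^2$ be proper and $C^k$. For some $f\in\calH$, the loss $\|F-f\|^2$ has a $k$-stationary point with error at least $cM^{-k\alpha/d}$.
\end{lemma}

\begin{proof}
Let $\xi_0$ minimize $\|F\|$. The partial derivatives of $F$ at $\xi_0$ of orders $1,\dots,k$ span a space $Y$ of dimension at most $(M+1)^k$. Take the least $R$ with $K\ge2(M+1)^k$. An extreme point $s$ of the polytope $\{s\in[-1,1]^K:f_s\perp Y\}$ has at least $K/2$ entries equal to $\pm1$. Hence $\|f_s\|\ge cR^{-\alpha}$. For $f=\pm f_s$, Taylor's theorem gives
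\[
 \|F(\xi)-f\|^2-\|F(\xi_0)-f\|^2\ge-2\langle f,F(\xi)-F(\xi_0)\rangle=o(|\xi-\xi_0|^k).
\]
So $\xi_0$ is $k$-stationary for both targets. For one of them, its error is at least $\|f_s\|$.
\end{proof}

\subsection{The planar obstruction}

\begin{proposition}\label{prop:planar}
Let $m\le2$, and let $F:\R^m\to L^2$ be continuous and proper. Let $f_1,\dots,f_7$ be orthogonal with common norm $\mu>0$. For some $f$ on one of the segments $[f_i,f_j]$, the function $\|F-f\|$ has a local minimizer with value at least $\mu/20$.
\end{proposition}

\begin{proof}
Put $\eps:=\mu/20$, and suppose that all these local minima are smaller than $\eps$. Then the model can follow a target that moves along any of the segments. We use the resulting paths to draw a planar graph with too many edges.

\proofstep{1}{Follow a moving target.}
Let $f$ lie on a segment, and let $\|F(\xi)-f\|<r$. The component of $\{\|F-f\|<r\}$ containing $\xi$ is open and bounded, and $\|F-f\|=r$ on its boundary. It therefore contains a local minimizer. So a path inside it joins $\xi$ to a point with error below $\eps$.

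Apply this repeatedly with $r=2\eps$, moving $f$ in steps of length at most $\eps$. It follows that any $\xi$ with $\|F(\xi)-f_i\|<2\eps$ can be joined to a point with $\|F-f_j\|<\eps$, by a path on which $F$ stays within $2\eps$ of $[f_i,f_j]$.

We use only radii $r\le12\eps$, so all these paths lie in the compact set $\{\|F\|\le2\mu\}$. Take a fine grid graph $h\Z^m$. By uniform continuity, each such path that starts at a grid point is shadowed by a grid path with the same start, with values of $F$ changed by less than $\eps$. From now on, points and components refer to this graph.

\proofstep{2}{Define islands and tubes.}
Call a point \emph{$i$-deep} if $\|F-f_i\|<2\eps$. Such points exist if $h$ is small. An \emph{$i$-island} is a component of $\{\|F-f_i\|<13\eps\}$ that contains an $i$-deep point. The \emph{tube} $N_{ij}$ is the set where $\dist(F,[f_i,f_j])<3\eps$. All these sets are finite. By orthogonality, islands with different indices are disjoint, and $N_{ij}$ meets only $i$-islands and $j$-islands.

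We claim that a point lying in two different tubes belongs to an island. Segments without a common endpoint are at distance at least $\mu$, so the tubes have the form $N_{ij}$ and $N_{il}$. Suppose $F$ is within $3\eps$ of $(1-s)f_i+sf_j$. Comparing components along $f_j$ gives $s\mu<6\eps$. Hence $\|F-f_i\|<(3+6\sqrt2)\eps<12\eps$. Step~1 with $r=12\eps$ now proves the claim.

\proofstep{3}{Count edges.}
Write $i\to j$ if $j-i\in\{1,2,3\}$ modulo $7$. This orients every pair of indices. Give all $i$-islands the label $i$. For $i\to j$, consider each component of the part of $N_{ij}$ outside the islands. Label it $j$ if it is adjacent to a $j$-island, and $i$ otherwise. By Step~2, no point receives two labels. A \emph{region} is a component of the set of points with one label that contains an island. The number $V$ of regions is finite and positive.

Take a region with label $i$, and let $i\to j$. By Step~1, a path in $N_{ij}$ leads from an $i$-deep point of this region to a $j$-deep point. All points of the path have label $i$ or $j$. The first point with label $j$ lies in a $j$-island or in a component adjacent to one, and hence in a region with label $j$. Thus every region is adjacent to regions of all three outgoing labels. Because of the orientation, no adjacent pair is counted twice.

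The adjacency graph of the regions therefore has at least $3V$ edges. But it is a simple minor of the grid, so it is planar and has fewer than $3V$ edges by Euler's formula. This is a contradiction.
\end{proof}

\subsection{Completion of the minimax lower bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:local} and~\ref{thm:order}]
In a proper model, every loss has a global minimizer. It is a local minimizer and is $k$-stationary for every $k$. Hence Lemma~\ref{lem:capacity} bounds both $\calE^{\rm loc}$ and $\calE^{(k)}$ below by $c(MP)^{-\alpha/d}$. Lemma~\ref{lem:jet} gives $\calE^{(k)}\ge cM^{-k\alpha/d}$. For $M\le2$, apply Proposition~\ref{prop:planar} to seven of the bumps $\phi_i$ with $R=7$. The segments between them lie in $\calH$, so $\calE^{\rm loc}\ge c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With at least three latent variables, an affine latent parameterization can attain the optimal rate $(MP)^{-\alpha/d}$ at every local minimizer of a coercive squared loss. With one or two, no continuous proper model achieves even a vanishing error in this sense. For smooth models, stationarity of even order $k$ guarantees the intermediate rate $\min\{M^k,MP\}^{-\alpha/d}$, up to a logarithm.

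Several questions remain open. We do not know whether that logarithm is necessary, and we have not determined the rates for odd $k\ge3$. Most importantly, our landscapes are badly conditioned. It would be valuable to know which of these rates can be reached from an arbitrary initialization in polynomially many local steps.

\begin{thebibliography}{99}\small
\bibitem{AG} A.~Anandkumar and R.~Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. \emph{COLT}, 2016.
\bibitem{BMM} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem{BM} S.~Burer and R.~Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103, 2005.
\bibitem{Christof} C.~Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. \emph{JMLR}; arXiv:2011.03293.
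\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.
\bibitem{HV} B.~Haeffele and R.~Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{KK} K.~Kawaguchi and L.~Kaelbling. Elimination of all bad local minima in deep learning. arXiv:1901.00279.
\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
\bibitem{LSLS} S.~Liang, R.~Sun, J.~Lee, and R.~Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.
\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation in terms of intrinsic parameters. \emph{ICML}, 2022.
\bibitem{Siegel} J.~Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{JMLR}, 24, 2023.
\bibitem{SK} J.~Sohl-Dickstein and K.~Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909.
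\bibitem{VBB} L.~Venturi, A.~Bandeira, and J.~Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.
\bibitem{Y17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{Y18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Y24} D.~Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. \emph{NeurIPS}, 2024.
\bibitem{Zhang} S.~Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
\end{thebibliography}

\end{document}
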